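# Exact Low-Rate Formulas and a Single-Letter Converse for Quantized Compressed Sensing in the Replica-Symmetric Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the smallest mean-squared error $D(R)$ with which an i.i.d. signal can be recovered from a rate-$R$ description of noisy linear measurements. Both terminals know the sensing matrix, and the code is unrestricted. The prior is bounded or a finite Gaussian mixture. The results hold for i.i.d. Gaussian matrices at all but countably many measurement rates. They also hold for right-orthogonally invariant matrices with bounded spectrum whenever the unquantized problem obeys the replica-symmetric prediction and is not at a phase transition.**

**We prove a single-letter lower bound at every rate that contains the known solutions for Gaussian signals and for flat spectra. In all other cases we determine the slope of $D$ at zero rate exactly, and show that it is strictly steeper than the slopes of both estimate-and-compress and linear compress-and-estimate. For bounded priors whose slope exceeds an explicit spectral threshold, the next term is negative and of order $R^{3/2}\sqrt{\log(1/R)}$. Its coefficient is found under a uniqueness condition. In particular, the distortion function of quantized compressed sensing need not be convex.**

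## I. Introduction

A signal $X^n$ with i.i.d. entries of variance $\sigma^2$ is measured as

$$Y^m=\mathbf HX^n+N^m,\tag{1}$$

where $\mathbf H$ is a random $m\times n$ matrix and $N^m$ is standard Gaussian noise. An encoder describes $Y^m$ with $nR$ nats, and a decoder estimates $X^n$ from the description. The basic question is how the optimal mean-squared error (MSE) $D(R)$ depends on the rate, the prior and the spectrum of $\mathbf H$.

Two schemes have been analyzed. *Estimate-and-compress* (EC) encodes the posterior mean with an i.i.d. codebook [2]. It exploits the prior but ignores the correlations created by the matrix. *Linear compress-and-estimate* (LCE), due to Kipnis, Reeves and Eldar [1], uses Gaussian codebooks with water-filling. Its encoder exploits the spectrum but ignores the shape of the prior. EC is optimal for a flat spectrum, and LCE is optimal for a Gaussian prior. In general neither dominates the other, and [1] leaves open what the best code can achieve.

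Under the assumptions of Section II, which we verify for i.i.d. Gaussian matrices outside a countable set of measurement rates, we prove three results.

- *A converse at every rate.* The bound couples a scalar remote source coding problem to water-filling on the score function of a scalar channel (Theorem 1).
- *The exact slope.* For a non-Gaussian prior and a non-flat spectrum, $D(R)=\sigma^2-2\kappa R+o(R)$, where $\kappa$ has a single-letter formula (Theorem 2).
- *Nonconvexity.* If, in addition, the prior is bounded and $\kappa$ exceeds the top of the spectrum of the posterior mean, then $D$ lies below its tangent at zero by an amount of order $R^{3/2}\sqrt{\log(1/R)}$. The coefficient is exact when a scalar optimizer is unique up to sign (Theorem 3).

The last term is the ground-state energy of a dilute spin glass. The codes that attain it use only sparse words whose supports select unusually large principal submatrices of a resolvent of $\mathbf H^T\mathbf H$. We do not determine $D(R)$ at intermediate rates.

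## II. Problem Formulation and Related Work

### A. Problem assumptions

Logarithms are natural. For $x,y\in\mathbb R^n$ we write $\langle x,y\rangle=x^Ty/n$ and $\|x\|^2=\langle x,x\rangle$, and $\langle x\rangle$ is the average entry. Scalar functions act on vectors entrywise and on $\mathbf S=\mathbf H^T\mathbf H$ spectrally.

**A1** The entries of $X^n$ are i.i.d. $P_X$, with mean zero and variance $\sigma^2>0$. The law $P_X$ has bounded support or is a finite mixture of Gaussians and point masses.

**A2** The matrix $\mathbf H$ is right-orthogonally invariant and independent of the signal and noise.

**A3** The eigenvalues of $\mathbf S$ are bounded by a constant, and their empirical law converges almost surely to $\mu\ne\delta_0$. The top of the support of $\mu$ is $\lambda_+$.

For $s>0$, let $r=X+W$ with $X\sim P_X$ and independent $W\sim\mathcal N(0,1/s)$. Put $I_X(s)=I(X;r)$, $M_X(s)=\mathrm{mmse}(X|r)$ and

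$$\eta(r)=\mathbb E[X|r],\qquad \psi(r)=s\,(r-\eta(r)).$$

We also write $\eta,\psi$ for these random variables. The function $-\psi$ is the score of $r$. Under A1, $X$ is sub-Gaussian and $\eta',\eta''$ are bounded.

The replica fixed-point equation [1, Eq. (12)] can be written

$$u=M_X(s)=\int\frac{d\mu(\lambda)}{\lambda+a},\qquad a=\frac1u-s.\tag{2}$$

A solution is *stable* if

$$\mathrm{Var}(\eta')\,\mathrm{Var}_\mu\!\Big(\frac1{\lambda+a}\Big)<s^2u^4.\tag{3}$$

Since $-M_X'(s)=\mathbb E\eta'^2/s^2$, this says that the replica potential [1, Eq. (11)] has positive second derivative at $u$.

The last assumption concerns only the unquantized problem. Let $\bar X=\mathbb E[X^n|Y^m,\mathbf H]$.

**A4** Equation (2) has a stable solution for which the following hold.

- (a) $\liminf_n\mathbb E\|X^n-\bar X\|^2\ge u$, and
$$\tfrac1nI(X^n;Y^m|\mathbf H)\to\mathcal I\triangleq I_X(s)+\tfrac12\int\log\big(u(\lambda+a)\big)d\mu .$$
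- (b) Side information $\Theta$ with $I(X^n;\Theta|Y^m,\mathbf H)=o(n)$ changes the posterior mean by $o(1)$ in mean square.

Part (a) is the replica prediction [6]–[9], and part (b) excludes a phase transition. Proposition 1 verifies A4 for Gaussian matrices.

### B. Reconstruction from quantized measurements

An encoder maps $(Y^m,\mathbf H)$ to one of $\lceil e^{nR}\rceil$ indices. A decoder maps the index and $\mathbf H$ to $\hat X^n$. Let $D_n(R)$ be the infimum of $\mathbb E\|X^n-\hat X^n\|^2$, and let $D(R)=\limsup_nD_n(R)$. Our lower bounds also hold for the lower limit. Since

$$\mathbb E\|X^n-\hat X^n\|^2=\sigma^2-\mathbb E\big[2\langle\bar X,\hat X^n\rangle-\|\hat X^n\|^2\big],\tag{4}$$

the encoder may be taken to select the codeword nearest to $\bar X$ [5].

### C. Related work

The achievability analysis of [1] is developed further in [3]. For non-Gaussian priors, the lower bounds in [1] discard either the rate constraint or the measurement process. The bound in [4] reveals the support of the signal, and the converse in [2] concerns fixed sub-blocks.

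We use the Thouless–Anderson–Palmer (TAP) equations [12] and the state evolution of vector approximate message passing [10], [11], initialized at its fixed point as in [9]. Versions of Lemma 4 are known for narrow spectra [9] and for Gaussian matrices [13].

Our counting argument is in the spirit of entropy inequalities for random graphs [14], [15] and of Subag's use of many replicas [16]. Decorrelation by a weak Gaussian observation is taken from [17]. The sparse codebooks are related to on-off signaling [18] and sparse regression codes [19]. The second-order term has the same origin as the size of large-average submatrices [20]. Its achievability uses Frieze's combination of second moments and concentration [21].

## III. Converse and Achievability

Define

$$v=\mathbb E\psi^2=sua,\qquad c(\lambda)=\frac{a\lambda}{\lambda+a},\qquad q(\lambda)=\sigma^2-\frac1{\lambda+a},\qquad q_+=q(\lambda_+).$$

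The functions $q$ and $c$ will be the power spectra of the posterior mean and of the score vector in the eigenbasis of $\mathbf S$. Note that $\int c\,d\mu=v$.

### A. A converse at every rate

For $0<d\le v$, let $\mathcal W(d)=\frac12\int\log^+(c/\theta)\,d\mu$, where $\theta$ solves $d=\int\min\{\theta,c\}\,d\mu$.

*Theorem 1 (Converse):* Assume A1–A4. For every $R\ge0$,

$$D(R)\ge\inf\mathrm{mmse}(X|U),$$

where the infimum is over Markov chains $X-r-U$ with $I(r;U)<\infty$ and

$$I(r;U)+\mathcal W(d)-\frac12\log\frac vd\le R,\qquad d=\mathrm{mmse}(\psi|U).\tag{5}$$

### B. Filtered sparse codebooks

The following scheme is optimal at low rates.

- *Sparse words:* Draw words $\iota\in\{0,1\}^n$ with i.i.d. Bernoulli$(\epsilon)$ entries.
- *Expurgation:* Keep a word only if its Rayleigh quotient for a matrix $M(\mathbf S)$ exceeds a threshold. This step is needed only for the second-order term.
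- *Filtering:* The codewords are a fixed multiple of the vectors $\phi(\mathbf S)\iota$, together with zero.
- *Encoding:* Send the index of the codeword nearest to $\bar X$.

For the rest of this section, $P_X$ is not Gaussian and $\mu$ is not a point mass. For $k>q_+$ put $g=k-q$ and

$$\underline g=\Big(\int\frac{d\mu}g\Big)^{-1},\qquad\Delta=\int g\,d\mu-\underline g>0,\qquad\omega(k)=v+\frac{(su)^2}{\Delta}.$$

Let $\Gamma(\alpha,\beta)=\log\mathbb E e^{\alpha\eta+\beta\psi}$ and define

$$\kappa=\inf\big\{k>q_+:\ 2\Gamma(\alpha,\beta)\le k\alpha^2+\omega(k)\beta^2\ \text{ for all }\alpha,\beta\in\mathbb R\big\}.\tag{6}$$

*Theorem 2 (Slope):* Assume A1–A4, with $P_X$ non-Gaussian and $\mu$ not a point mass. Then $\kappa<\infty$ and

$$D(R)=\sigma^2-2\kappa R+o(R),\qquad R\to0.$$

When $\kappa>q_+$, call $(\alpha,\beta)\ne0$ a *contact point* if it gives equality in (6) at $k=\kappa$. The filter associated with $(k,\alpha,\beta)$ is

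$$\phi=\alpha+A\Big(\frac1g-\frac1{\underline g}\Big),\qquad A=\frac{su\beta\,\underline g}{\Delta}.\tag{7}$$

Write $\|\phi\|_\mu^2=\int\phi^2d\mu$. At a contact point, set

$$\mathcal K=2\kappa A^2\sqrt{\mathrm{Var}_\mu(1/g)}\;\Big(\frac2{\kappa\|\phi\|_\mu^2}\Big)^{3/2}.$$

*Theorem 3 (Second order):* Under the assumptions of Theorem 2, suppose that $P_X$ has bounded support and $\kappa>q_+$. Then a contact point exists, and every contact point satisfies

$$0<\mathcal K\le\liminf_{R\to0}\frac{\sigma^2-2\kappa R-D(R)}{R^{3/2}\sqrt{\log(1/R)}}\le\limsup_{R\to0}\frac{\sigma^2-2\kappa R-D(R)}{R^{3/2}\sqrt{\log(1/R)}}<\infty.$$

If the contact point is unique up to sign, both limits equal $\mathcal K$.

### C. Discussion

When $\kappa=q_+$, the slope is that of water-filling on the spectrum of the posterior mean. When $\kappa>q_+$, it is better to describe a few coordinates of a filtered posterior mean and spread them back through the same filter.

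Under Theorem 3, $D$ is not convex on any interval $[0,R_0]$, because a convex function lies above its tangent. Given many independent signals, each coded separately under a small average budget, it is then strictly better to describe some at a higher rate and discard the rest.

The three theorems are proved in the appendices.

## IV. Single-Letter Formulas in Special Cases

### A. Gaussian signal or flat spectrum

If $P_X$ is Gaussian, then $\psi=\eta/\sigma^2$ is Gaussian and $I(r;U)\ge\frac12\log(v/d)$. Thus (5) gives $\mathcal W(d)\le R$ with distortion $u+\sigma^4d$, which is [1, Thm. 3].

If $\mu$ is a point mass, the last two terms on the left of (5) cancel. The bound is then the EC distortion

$$D_{\rm EC}(R)=\inf\{\mathrm{mmse}(X|U):I(r;U)\le R\}.$$

In general, Jensen's inequality gives $\mathcal W(d)\ge\frac12\int\log(c/d)\,d\mu$. Hence, under A1–A4 and at every rate,

$$D(R)\ge D_{\rm EC}\Big(R+\tfrac12\int\log(v/c)\,d\mu\Big).$$

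### B. Comparison with EC and LCE

The variational formula for relative entropy gives

$$D_{\rm EC}(R)\ge\sigma^2-2\kappa_{\rm EC}R,\qquad \kappa_{\rm EC}=\sup_{\alpha\ne0}\frac{2\Gamma(\alpha,0)}{\alpha^2}.$$

The LCE bound [1, Thm. 2], evaluated by the replica formula, is $\sigma^2-2\kappa_{\rm LCE}R+o(R)$ with $\kappa_{\rm LCE}=\sigma^2-1/(\lambda_++\sigma^{-2})$. This follows from $\sigma^2-M_X(s)\sim\sigma^4s$ as $s\to0$.

*Corollary 1:* Under the assumptions of Theorem 2, $\kappa>\max\{\kappa_{\rm EC},\kappa_{\rm LCE}\}$.

*Proof:* A non-Gaussian prior has $a>\sigma^{-2}$, so $\kappa\ge q_+>\kappa_{\rm LCE}$.

Setting $\beta=0$ in (6) gives $\kappa\ge\kappa_{\rm EC}$. Suppose equality holds. Since $\omega$ is increasing (Appendix C), $2\Gamma\le\kappa_{\rm EC}\alpha^2+\omega_0\beta^2$ for some finite $\omega_0$. There are three possibilities for the supremum defining $\kappa_{\rm EC}$.

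- If it is approached as $\alpha\to0$, it equals $\int q\,d\mu<q_+$, a contradiction.
- If it is attained at $\alpha\ne0$, then $\partial_\beta\Gamma(\alpha,0)=0$. However, integration by parts gives
$$\partial_\beta\Gamma(\alpha,0)=\alpha\,\mathbb E[\eta'e^{\alpha\eta}]/\mathbb Ee^{\alpha\eta}\ne0.\tag{8}$$
- If it is approached at infinity, then $P_X$ is an unbounded Gaussian mixture. In that case $2\Gamma(t\alpha,t\beta)/t^2\to(c_1\alpha+c_2\beta)^2$, with $c_1^2=\kappa_{\rm EC}$ and $c_1c_2\ne0$. The cross term violates the inequality for small $\beta$. ∎

### C. IID Gaussian sensing matrix

Let the entries of $\mathbf H$ be i.i.d. $\mathcal N(0,\gamma/n)$, with $m/n\to\delta$. To meet A3, replace $\mathbf H$ by zero on the exponentially rare event that its norm exceeds a large constant. This changes none of the limits.

*Proposition 1:* Under A1, for every $\gamma>0$, A4 holds for all but countably many $\delta>0$.

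*Proof:* By [8, Thm. 1], the normalized mutual information tends to

$$\mathcal I(\delta)=\min_u\Big\{\sup_{s\ge0}\big[I_X(s)-su/2\big]+\frac\delta2\log(1+\gamma u)\Big\}.$$

A minimizer solves (2), and the minimum is the number $\mathcal I$ in A4. The minimizer is stable unless $\delta$ is a critical value of the nonconstant analytic function $s(1+\gamma M_X(s))/\gamma$. Exclude these values and those at which the concave function $\mathcal I(\delta)$ is not differentiable. Both sets are countable. Elsewhere, $\mathcal I'(\delta)=\frac12\log(1+\gamma u)$.

Append fresh rows and condition on the enlarged matrix. Let $i_j=I(X^n;Y_j|Y^{j-1})$. For $j>m$, let $i_j^\Theta$ be the same quantity given $\Theta$. Both sequences are nonincreasing, $i_j^\Theta\le i_j$, and

$$\sum_{j>m}(i_j-i_j^\Theta)\le I(X^n;\Theta|Y^m)=o(n).$$

Average over $tn$ indices on either side of $m$, and let $t\to0$. This shows that $i_{m+1}$ and $i^\Theta_{m+1}$ both tend to $\mathcal I'(\delta)$.

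The bound $i_{m+1}\le\frac12\log(1+\gamma\,\mathbb E\|X^n-\bar X\|^2)$ now gives (a). Also $I(\Theta;Y_{m+1}|Y^m)\to0$. By Pinsker's inequality and bounded fourth moments, $\Theta$ changes the conditional mean of $Y_{m+1}$ by $o(1)$ in mean square. That mean square is $\gamma$ times the one in (b). ∎

Theorems 1 and 2 therefore apply to the Bernoulli–Gaussian example of [1]. A sparse ternary signal gives nonconvexity.

*Corollary 2:* Let $X=\pm p^{-1/2}$ with probability $p/2$ each and $X=0$ otherwise, where $0<p<1/3$. Fix $\delta_0>0$. For every sufficiently large $\gamma$, Theorem 3 applies at all but countably many $\delta\ge\delta_0$, and $D$ is not convex.

*Proof:* Since $\mathbb EX^4>3$, some $\alpha$ satisfies $2\log\mathbb Ee^{\alpha X}>\alpha^2$. The bound $\frac\delta2\log(1+\gamma u)\le\mathcal I(\delta)\le H(X)$ shows that $u\to0$ as $\gamma\to\infty$, uniformly in $\delta\ge\delta_0$. Hence $\kappa\ge\kappa_{\rm EC}>1>q_+$ for large $\gamma$. ∎

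## V. Conclusion

Under A1–A4, we obtained a converse at every rate and the exact value of the first nats spent on compressed measurements. Outside the two classical cases, attaining that value requires using the prior and the spectrum together. For a class of bounded sparse signals, the next term is a spin-glass ground-state energy and makes the distortion function nonconvex. The value of $D(R)$ at intermediate rates remains open, and any formula for it must reproduce this term.

## Appendix A: The TAP Vector and the Posterior Mean

Write $\mathbf S=O^T\Lambda O$, with $O$ Haar and independent of the diagonal matrix $\Lambda$. A sufficient statistic is

$$B=\mathbf H^TY^m=\mathbf SX^n+\Xi,\qquad\Xi=O^T\Lambda^{1/2}N^n,$$

where $N^n$ is standard Gaussian. All information measures are conditional on $(\mathbf H,O)$.

Put $e=X-\eta$, $\zeta=\eta-\psi/a$ and $q_0=q(0)$, so that $q=q_0+c/a^2$. Since $\mathbb E\eta'=su$, we have $\mathbb E\zeta\psi=\mathbb E\zeta'=0$. Thus $e,\psi,\zeta$ are orthogonal, with variances $u,v,q_0$.

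For a continuous filter $\phi$, define

$$\alpha=\int\phi\,d\mu,\qquad\phi_0=\phi-\alpha,\qquad\beta=\frac1{av}\int\phi_0c\,d\mu,\qquad w=\alpha\eta+\beta\psi+\chi.\tag{9}$$

Here $\chi$ is an independent centered Gaussian of variance $\int\phi_0^2q\,d\mu-\beta^2v$. Then $\mathbb Ew^2=\int\phi^2q\,d\mu$.

Convergence of vectors to scalar variables means that the empirical law of their entries converges in quadratic Wasserstein distance, in mean square. The TAP map is $T(\mathbf r)=\mathbf S\eta(\mathbf r)+\psi(\mathbf r)$. Let $\xi=(X^n,N^n,W^0)$, where $W^0$ has independent $\mathcal N(0,1/s)$ entries.

*Lemma 1:* There is a vector $\mathbf r$, computed from $(\xi,\Lambda)$ using $o(n)$ multiplications by $O$ and $O^T$, with the following properties. Write $\mathbf e=X^n-\eta(\mathbf r)$.

(a) $(X^n,\mathbf r)\to(X,r)$ and $\mathbb E\|T(\mathbf r)-B\|^2\to0$.

(b) $(\Lambda,O\mathbf e,O\psi(\mathbf r),O\zeta(\mathbf r))\to(\lambda,\tilde e,\tilde\psi,\tilde\zeta)$. Given $\lambda\sim\mu$, the last three variables are independent centered Gaussians with variances $1/(\lambda+a)$, $c(\lambda)$ and $q_0$.

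(c) For $\mathbf w=\phi(\mathbf S)\eta(\mathbf r)$, we have $(\mathbf r,\mathbf w)\to(r,w)$.

(d) Let $\ell$ be Lipschitz, and let $k_1\zeta+k_2\psi+k_3\chi$ be the projection of $\ell(w)$ on the span of $\zeta,\psi,\chi$. If $M$ is continuous and $\int M\,d\mu=0$, then in probability

$$\langle\ell(\mathbf w),M(\mathbf S)\ell(\mathbf w)\rangle\to\int M\Big[q_0(k_1+k_3\phi_0)^2+c\big(k_2+k_3(\phi_0/a-\beta)\big)^2\Big]d\mu.$$

*Proof:* We use the following form of state evolution [10], [11]. Generate finitely many vectors $\tilde f^t=Of^t$ and $W^t=O^T\tilde W^t$. Each $f^t$ is an entrywise Lipschitz function of $X^n$, $W^0$ and earlier $W$'s. Each $\tilde W^t$ is linear in $N^n$ and earlier $\tilde f$'s, with coefficients continuous in $\Lambda$.

Associate scalar variables with these vectors as follows.

- The family $(W^t)_{t\ge1}$ is centered Gaussian, independent of $(X,W^0)$, with the second moments of $(\tilde W^t)$.
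- The family $(\tilde f^t)$ is centered Gaussian, independent of $(\lambda,N)$, with the second moments of $(f^t)$.

If each $f^t$ is orthogonal to the earlier $W^j$, $j\ge1$, and each $\tilde W^t$ is orthogonal to the earlier $\tilde f$'s, then the vectors converge to these variables. Singular covariances are covered by adding small independent Gaussian perturbations and using Lipschitz continuity.

Take $f^0=X^n$ and, for $t\ge1$,

$$f^t=\zeta(X^n+W^{t-1})-X^n,\qquad\tilde W^t=\frac{\sqrt\lambda\,N}{su(\lambda+a)}+\frac as\Big(\frac1{u(\lambda+a)}-1\Big)\tilde f^t .$$

Orthogonality follows from $\mathbb E\zeta'=0$ and (2). The variances remain $1/a$ and $1/s$.

For jointly Gaussian $W,W'$ with the same law, Hermite expansion gives $\mathbb E(F(W)-F(W'))^2\le\mathbb EF'(W)^2\,\mathbb E(W-W')^2$. Since $\zeta'=(\eta'-su)/(au)$, condition (3) makes $\mathbb E(W^{t+1}-W^t)^2$ decrease geometrically. Direct substitution gives

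$$T(X^n+W^t)-B=su(\mathbf S+a)(W^t-W^{t+1}).$$

Set $\mathbf r=X^n+W^{t_n}$, with $t_n\to\infty$ slowly. This proves (a). In the limit,

$$\tilde e=-\frac{\sqrt\lambda N+a\tilde f}{\lambda+a},\qquad\tilde\psi=\lambda\tilde e+\sqrt\lambda N,\qquad\tilde\zeta=\tilde f^0+\tilde f,$$

and $\mathbb E\zeta f=0$. This proves (b).

For (c), let $\tilde\chi=\phi_0(\tilde\zeta+\tilde\psi/a)-\beta\tilde\psi$. It is orthogonal to $\tilde e,\tilde\psi,\tilde\zeta$, whose span contains $\tilde f^0,\tilde f,\tilde W$. It is therefore an admissible further $\tilde W$, and its image $\chi$ is Gaussian and independent of $(X,W)$.

For (d), the remainder $\ell(w)-k_1\zeta-k_2\psi-k_3\chi$ is orthogonal to $e,\psi,\zeta,\chi$. It is an admissible further $f$, and its image is independent of $(\lambda,\tilde\psi,\tilde\zeta)$. It contributes a constant power spectrum, which integrates to zero against $M$. Both extra steps are applied at fixed $t$ and pass to $t_n$ by Lipschitz continuity. ∎

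*Lemma 2 (Haar matrices):* In this lemma, unit vectors have Euclidean length one and expectations are over $O$.

(a) For fixed $K$, orthonormal $x_1,\dots,x_K$ and positive continuous functions $P_l$, the quantity

$$\mathcal L=\prod_{l\le K}\det P_l(\mathbf S)^{1/2}\exp\Big\{-\frac n2\big(x_l^TP_l(\mathbf S)x_l-1\big)\Big\}$$

satisfies $\mathbb E\mathcal L\le e^{o(n)}$.

(b) For a unit vector $x$ and continuous $M$ of small supremum norm, $\frac1n\log\mathbb Ee^{nx^TM(\mathbf S)x}$ tends to an analytic functional

$$\Omega[M]=\int M\,d\mu+\mathrm{Var}_\mu M+O(\|M\|_\infty^3).$$

For two orthonormal vectors and two multiples of $M$, the limits add. The same holds for compressions to subspaces of codimension $o(n)$.

(c) Let $M$ be continuous, with $\int M\,d\mu=0$ and $\|M\|_\mu>0$. For each $\epsilon\in(0,1]$, with probability tending to one, all principal submatrices of $M(\mathbf S)$ of size at most $\epsilon n$ have norm at most $\vartheta(\epsilon)$. Here

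$$\vartheta(\epsilon)\le C\sqrt{\epsilon\log(3/\epsilon)},\qquad \vartheta(\epsilon)\sim2\|M\|_\mu\sqrt{\epsilon\log(1/\epsilon)}\quad(\epsilon\to0).$$

(d) The matrix $\mathbf S$ is asymptotically free from bounded diagonal matrices, uniformly over them, even if they depend on $O$.

*Proof:* (a) For a standard Gaussian $n\times K$ matrix $Z$,

$$\mathbb E\exp\Big\{-\frac12\sum_lZ_l^T(P_l(\Lambda)-I)Z_l\Big\}=\prod_l\det P_l(\Lambda)^{-1/2}.$$

Its polar factor is a uniform frame independent of $(Z^TZ)^{1/2}$. Restrict the expectation to the event that the latter is within $n^{1/4}$ of $\sqrt nI$.

(b) This is [22, Thms. 1.2 and 1.7]. The limit is half the integral over $[0,2]$ of the R-transform of the law of $M$.

(c) By (b), a fixed unit vector has $|x^TM(\mathbf S)x|\ge t$ with exponent at least $t^2/(4\|M\|_\mu^2)-O(t^3)$. Put $L=\log(1/\epsilon)$. Nets of accuracy $1/L$ on all supports have $\exp\{n\epsilon L+O(n\epsilon\log L)\}$ points in total. They determine the norms up to a factor $1-2/L$. A union bound proves the claim for small $\epsilon$, and the operator norm covers the rest.

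(d) The normalized trace of a fixed word in the two matrices is $O(n^{-1/2})$-Lipschitz in $O$. Deviations of fixed size therefore have probability exponentially small in $n^2$ [23]. A supremum-norm net of diagonal matrices has $e^{O(n)}$ points, and the means converge to their free values [24]. ∎

We use only countably many such high-probability statements. By diagonalization, there are sets of matrices with probability tending to one such that every sequence drawn from them satisfies all the statements. We call these sequences *regular*.

We next smooth the TAP equation. The symbol $o_\tau(1)$ denotes an error that vanishes when $n\to\infty$ and then $\tau\to0$. The Jacobian of $T$ is

$$J(\mathbf r)=su(\mathbf S+a)(I+\mathsf a\mathsf d),\qquad\mathsf a=\frac{\mathbf S-s}{su(\mathbf S+a)},\quad\mathsf d=\mathrm{diag}(\eta'(\mathbf r)-su).$$

By Lemma 2(d), $\mathsf a$ and $\mathsf d$ converge to centered free elements. Their product has spectral radius $\|\mathsf a\|_2\|\mathsf d\|_2$ [25, Prop. 4.1], which is less than one by (3). All its positive powers have trace zero. Hence the limit of $J$ is invertible, and its Fuglede–Kadison log-determinant is

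$$\mathcal J=\int\log\big(su(\lambda+a)\big)d\mu.$$

Let $J^+$ be the pseudoinverse of $J(\mathbf r)$ that discards singular values below half the limiting lower edge. With independent standard Gaussian vectors $Z,Z'$, put

$$B_\tau=B+\sqrt\tau Z,\qquad V=\mathbf r+\sqrt\tau J^+Z+\tau^{3/4}Z'.$$

We will use the identity

$$\mathcal J+\frac12\int\log\frac{c+\tau}{\lambda+\tau}\,d\mu-\frac12\log(sv)=\frac12\int\log\big(u(\lambda+a)\big)d\mu+o_\tau(1).\tag{10}$$

*Lemma 3:* Let $\xi$ have its true law or, along a regular sequence, any law under which Lemma 1(a) holds. Then

$$h(B_\tau|V)\le h(\tau^{3/4}Z')+n\big(\mathcal J+o_\tau(1)\big),\tag{11}$$

$$\mathbb E\big\|(c(\mathbf S)+\tau)^{-1/2}\big(\psi(V)-\psi(\mathbf r)-\sqrt\tau Z\big)\big\|^2=o_\tau(1).\tag{12}$$

*Proof:* Given $\xi$, the entries of $V-\mathbf r$ are Gaussian with variance $O(\tau)$. Only $o(n)$ singular values are discarded. Taylor's formula gives, in root mean square,

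$$T(V)=B_\tau+\tau^{3/4}J(V)Z'+O(\tau)+o(1).$$

Bound $h(B_\tau|V)$ by the cross-entropy with the Gaussian law of mean $T(V)$ and covariance $\tau^{3/2}(J(V)J(V)^T+\tau^{1/4}I)$. The expected quadratic form is at most $n(1+o_\tau(1))$. By the Hoffman–Wielandt inequality, replacing $J(V)$ by $J(\mathbf r)$ changes the normalized log-determinant by $O(\tau^{3/8})$. This proves (11).

The same expansion gives

$$\psi(V)-\psi(\mathbf r)=\sqrt\tau Z+O(\tau^{3/4})-\mathbf S\big(\eta(V)-\eta(\mathbf r)\big)+o(1).$$

Since $\lambda/\sqrt{c+\tau}$ is bounded, (12) follows. ∎

*Lemma 4:* $\mathbb E\|\eta(\mathbf r)-\bar X\|^2\to0$.

*Proof:* Let $p_r$ be the density of $r$. Form $\mathcal L$ in Lemma 2(a) from the unit vector along $\psi(V)$ and $P=v/(c+\tau)$. The function $\mathcal L\prod_ip_r(V_i)$ has expected integral at most $e^{o(n)}$. By (12) and Lemma 1(b), the quadratic form in $\mathcal L$ has mean $1+o_\tau(1)$. The cross-entropy bound gives

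$$\frac1nh(V)\le I_X(s)+\frac12\log\frac{2\pi e}s+\frac12\int\log\frac{c+\tau}v\,d\mu+o_\tau(1).$$

The channel from $X^n$ to $B_\tau$ has signal-to-noise matrix $\mathbf S^2/(\mathbf S+\tau)\succeq\mathbf S-\tau I$. Its information is therefore at least $I(X^n;Y^m)-n\tau\sigma^2/2$. By A4(a),

$$\frac1nh(B_\tau)\ge\mathcal I+\frac12\int\log\big(2\pi e(\lambda+\tau)\big)d\mu-o_\tau(1).$$

Together with (10) and (11), these bounds yield

$$\begin{aligned}I(X^n;Z,V|Y^m)&\le I(\xi,Z;V|B_\tau)\\&=h(V)+h(B_\tau|V)-h(B_\tau)-h(\tau^{3/4}Z')\le n\,o_\tau(1).\end{aligned}$$

By A4, the posterior mean given $(Y^m,Z,V)$ is within $o_\tau(1)$ of $\bar X$ and has MSE at least $u-o_\tau(1)$. The estimator $\eta(V)$ uses the same data and has MSE $u+o_\tau(1)$. By orthogonality, the two are $o_\tau(1)$ apart. Let $\tau\to0$. ∎

## Appendix B: Proof of Theorem 1

The following statement is the source of all three converses.

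*Proposition 2:* Fix $R$. Along a regular subsequence there are laws $\nu_1,\dots,\nu_n$ on $\mathbb R$ whose average tends to $P_r$ in quadratic Wasserstein distance, such that $x_i=\int\eta\,d\nu_i$ and $m_i=\int\psi\,d\nu_i$ satisfy the following.

(i) $\|x\|^2\ge\sigma^2-\liminf D_n(R)-o(1)$, and $\|x\|^2+\|m\|^2\le CR+o(1)$ with $C$ independent of $R$.

(ii) There is a function $0\le\rho\le1$ with $\rho(0)=0$ such that $\langle m,\Pi(\mathbf S)m\rangle\to\int\Pi\rho c\,d\mu$ for every continuous $\Pi$.

(iii) The number $d=v-\int\rho c\,d\mu$ is positive, and

$$R\ge\frac1n\sum_i\mathrm{KL}(\nu_i\|P_r)+\frac12\log\frac dv-\frac12\int\log(1-\rho)\,d\mu-o(1).\tag{13}$$

*Proof: Step 1 (one cell of the code).* Take nearly optimal codes along a subsequence attaining $\liminf D_n(R)$, and let $\mathsf j$ be the transmitted index. Let $F_\tau=(\psi(V),X^n-\eta(V))$. Concatenate the vectors $\mathbb E[F_\tau|\xi]$ for $\tau=1/j$, $j\le\log n$, into one vector $\mathbf F$. Let $\Theta$ be an observation of $\sqrt t\,\mathbf F$ in standard Gaussian noise. Then

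$$\frac d{dt}\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\mathbf F|\mathsf j,\Theta)=-\mathbb E\,\mathrm{tr}\big[\mathrm{Cov}(\mathbf F|\mathsf j,\Theta)^2\big].$$

The initial trace has mean $O(n\log n)$. For some $t\le n^{-1/2}$, the right side is therefore $o(n^2)$, while $I(\xi;\Theta|\mathsf j)=o(n)$.

Let $\nu$ be the conditional law of $\xi$ given $(\mathsf j,\Theta)$ and the matrix. With probability tending to one, the following hold.

- $\mathrm{KL}(\nu\|P_\xi)=-\log\mathbb P(\mathsf j)+\mathrm{KL}(\nu\|P_{\xi|\mathsf j})\le nR+o(n)$.
- Lemma 1(a),(b) and the law of large numbers for $(\Lambda,N^n)$ hold under $\nu$.
- $\|\mathbb E_\nu\mathbf e\|\to0$, by Lemma 4 and A4(b).
- For each fixed $\tau=1/j$, $\mathrm{tr}[\mathrm{Cov}_\nu(F_\tau)^2]=o(n^2)$. The contribution of $Z,Z'$ to this covariance has bounded operator norm by the Gaussian Poincaré inequality.

The variables $\|\mathbb E_\nu X^n\|^2$ are uniformly integrable and have mean at least $\sigma^2-D_n(R)-o(1)$. We can therefore fix a regular matrix and a law $\nu$ with all four properties and

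$$\|\mathbb E_\nu X^n\|^2\ge\sigma^2-D_n(R)-o(1).$$

For now set $x=\mathbb E_\nu\eta(\mathbf r)$ and $m=\mathbb E_\nu\psi(\mathbf r)$. Since $\psi(\mathbf r)=\mathbf S\mathbf e+\Xi+o(1)$, we have $x=\mathbb E_\nu X^n+o(1)$ and $m=\mathbb E_\nu\Xi+o(1)$. Sub-Gaussianity and the divergence bound give (i).

For $\Pi\ge0$, Jensen's inequality and Lemma 1(b) give $\langle m,\Pi(\mathbf S)m\rangle\le\int\Pi c\,d\mu+o(1)$. This proves (ii) along a subsequence.

*Step 2 (change of variables).* All entropies are now under $\nu$. By data processing,

$$nR\ge\mathrm{KL}(\nu_{X^n}\|P_X^n)-h(B_\tau|X^n)+\frac n2\int\log\big(2\pi e(\lambda+\tau)\big)d\mu-o(n).$$

By (11) and $h(V|B_\tau,X^n)\ge h(\tau^{3/4}Z')$,

$$h(B_\tau|X^n)\le h(V|X^n)+h(B_\tau|V)-h(V|B_\tau,X^n)\le h(V|X^n)+n(\mathcal J+o_\tau(1)).$$

Also $\mathbb E_\nu\|V-X^n\|^2=1/s+o_\tau(1)$. Hence

$$R\ge\frac1n\mathrm{KL}(\nu_{X^n,V}\|P_{X,r}^n)+\frac12\int\log\big(s(\lambda+\tau)\big)d\mu-\mathcal J-o_\tau(1).\tag{14}$$

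The divergence in (14) is at least $\sum_i\mathrm{KL}(\nu_{V_i}\|P_r)+\mathrm{TC}$. Here $\mathrm{TC}$ is the divergence of the joint law of the pairs $(X_i,V_i)$ from the product of their marginals.

Suppose that $d=0$. Then $\mathbb E_\nu\|\psi(V)-m\|^2=O(\tau)$. The function $\psi$ is analytic and nonconstant. For small $\upsilon>0$, choose a finite union of compact intervals on which $\psi'\ne0$ and whose $P_r$-probability exceeds $1-\upsilon$.

Consider the event that $V_i$ lies in this set and $|\psi(V_i)-m_i|\le\tau^{1/2-\upsilon}$. Its average probability under $\nu$ is at least $1-\upsilon-o_\tau(1)$, and its probability under $P_r$ is $O(\tau^{1/2-\upsilon})$. The right side of (14) then grows at least as $\frac12(1-\mu\{0\}-O(\upsilon))\log(1/\tau)$, a contradiction. So $d>0$.

*Step 3 (dependence forced by the spectrum).* Let $(\psi_c,e_c)=F_\tau-\mathbb E_\nu F_\tau$. By Step 1, the normalized Gram matrix of these two columns is within $O(\sqrt\tau)$ of $\mathrm{diag}(d,u)$ with probability tending to one. Independent copies are asymptotically orthogonal.

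The entries are uniformly square integrable. We can therefore round each row to a finite alphabet $\mathcal X$ with mean-square error at most $\upsilon$. Take $K$ independent rounded copies. Orthonormalize the two columns within each copy, starting with the $\psi$ column. Then take the orthonormal $2K$-frame nearest to the result in Frobenius norm.

This frame is a function of the rounded array alone. As $n\to\infty$, its mean-square distance per column from the corresponding unrounded unit vectors is $O(\upsilon)$, uniformly in $K$.

Fix a positive continuous $\Pi$. Form $\mathcal L$ from the frame, with $P=d\,\Pi/(c+\tau)$ for the $\psi$ columns and $P=u(\lambda+a)$ for the others.

On $\mathcal X^K$, consider the law that chooses a type uniformly and then a sequence of that type uniformly. It dominates every i.i.d. law up to the factor $(K+1)^{|\mathcal X|}$. Let $\varpi$ be its $n$-fold product. Since $\varpi$ does not depend on $O$, Lemma 2(a) and Markov's inequality give $\int\mathcal L\,d\varpi\le e^{o(n)}$ along regular sequences. Here a countable dense family of functions $P$ suffices. The variational formula for relative entropy gives

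$$\mathbb E_\nu\log\mathcal L\le K\cdot\mathrm{TC}+n|\mathcal X|\log(K+1)+o(n).$$

By (12) and Lemma 1(b),

$$\mathbb E_\nu\Big\langle\psi_c,\frac\Pi{c+\tau}(\mathbf S)\psi_c\Big\rangle=\int\Pi(1-\rho)\,d\mu+o_\tau(1),\qquad\mathbb E_\nu\langle e_c,(\mathbf S+a)e_c\rangle=1+o_\tau(1).$$

Divide by $nK$, and let $n\to\infty$, $K\to\infty$ and $\upsilon\to0$, in that order. We obtain

$$\frac{\mathrm{TC}}n\ge\frac12\int\Big[\log\frac{d\,\Pi}{c+\tau}+1-\Pi(1-\rho)+\log\big(u(\lambda+a)\big)\Big]d\mu-o_\tau(1).$$

*Step 4 (conclusion).* Insert this bound in (14) and use (10):

$$R\ge\frac1n\sum_i\mathrm{KL}(\nu_{V_i}\|P_r)+\frac12\log\frac dv+\frac12\int\big[\log\Pi+1-\Pi(1-\rho)\big]d\mu-o_\tau(1).$$

The supremum of the last integral over a countable dense family of $\Pi$ is $-\int\log(1-\rho)\,d\mu$. Let $\tau\to0$ slowly with $n$, and take $\nu_i=\nu_{V_i}$. This changes $x$ and $m$ by $o(1)$ and proves (13). ∎

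*Proof of Theorem 1:* For a uniformly random index $i$, the random measure $\nu_i$ is tight. Let $U$ be a subsequential limit, and draw $r$ from $U$. Then $r\sim P_r$, and lower semicontinuity gives

$$I(r;U)\le\liminf\frac1n\sum_i\mathrm{KL}(\nu_i\|P_r).$$

Wasserstein convergence of the average law gives $\|x\|^2\to\sigma^2-\mathrm{mmse}(X|U)$ and $d=\mathrm{mmse}(\psi|U)$. Finally, $\int(1-\rho)c\,d\mu=d$, so reverse water-filling gives $-\frac12\int\log(1-\rho)\,d\mu\ge\mathcal W(d)$. Thus (13) implies (5). ∎

## Appendix C: The Converses in Theorems 2 and 3

From now on $n\to\infty$ first, and errors that vanish in this limit are suppressed. Order symbols refer to $R\to0$, unless another limit is named.

### A. Scalar identities

For the filter (7), the coefficients in (9) are the given $\alpha$ and $\beta$. Direct integration gives

$$k\|\phi\|_\mu^2-\mathbb E\chi^2=k\alpha^2+\omega(k)\beta^2,\qquad\|\phi\|_\mu^2=\alpha^2+\omega'(k)\beta^2.\tag{15}$$

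In particular, $\omega$ is increasing, and

$$2\log\mathbb Ee^w-k\|\phi\|_\mu^2=2\Gamma(\alpha,\beta)-k\alpha^2-\omega(k)\beta^2.\tag{16}$$

Since $\Delta\le q_+-\int q\,d\mu<u$, we have $\omega>v+s^2u=s$. Moreover, $\alpha\eta+\beta\psi=\mathbb E[\alpha X+\beta sW|r]$, so

$$2\Gamma(\alpha,\beta)\le2\log\mathbb Ee^{\alpha X}+s\beta^2.\tag{17}$$

Hence $\kappa<\infty$, and the inequality in (6) holds whenever $k\ge\kappa$ and $k>q_+$.

Suppose that $P_X$ is bounded and $\kappa>q_+$. For $k\uparrow\kappa$, choose points violating the inequality in (6). They stay bounded by (17). They stay away from zero because, by (15),

$$k\alpha^2+\omega\beta^2-\mathrm{Var}(\alpha\eta+\beta\psi)=\int\phi^2g\,d\mu$$

is positive definite. Any limit is a contact point. At a contact point,

$$\nabla\Gamma(\alpha,\beta)=y^*\triangleq(\kappa\alpha,\omega\beta).\tag{18}$$

By (8), this forces $\beta\ne0$. Thus $\mathcal K>0$.

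For $k>q_+$ put $k'=k-q_0$, $G=k'c/g$ and $\bar G=\int G\,d\mu$. Using $k'-\underline g=\Delta+v/a^2$, one finds

$$\frac1G=\frac1c-\frac1{a^2k'},\qquad\frac1v-\frac1{a^2k'}-\frac1{\bar G}=\frac1\omega,\qquad\frac{(\omega\beta)^2}{\bar G^2}(G-\bar G)=A^2\Big(\frac1g-\frac1{\underline g}\Big).\tag{19}$$

Let $\Gamma^*$ be the convex conjugate of $\Gamma$, and define

$$\Psi_k(x,m)=\Gamma^*(x,m)-\frac{x^2}{2k}-\frac{m^2}{2\omega(k)}.$$

By duality, $\Psi_k\ge0$ for $k\ge\kappa$. The nonzero zeros of $\Psi_\kappa$ are the points $y^*$ in (18).

### B. The main estimate

Take $x,m$ from Proposition 2, and write $y_i=(x_i,m_i)$.

*Lemma 5:* Fix $k>q_+$ and a sufficiently small $y_0>0$. Let $\mathcal A=\{i:|y_i|>y_0\}$ and $m_{\mathcal A}=m1_{\mathcal A}$. Then

$$\frac{\|x\|^2}{2k}-R\le-\langle\Psi_k(y)1_{\mathcal A}\rangle+\frac{\langle m_{\mathcal A},(G(\mathbf S)-\bar G)m_{\mathcal A}\rangle}{2\bar G^2}+O(R^{3/2}).\tag{20}$$

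*Proof:* Since $\mathrm{KL}(\nu_i\|P_r)\ge\Gamma^*(y_i)$ and $\|m\|^2=O(R)$, inequality (13) gives

$$R\ge\langle\Gamma^*(y)\rangle-\frac{\|m\|^2}{2v}+\frac12\int\rho\,d\mu-O(R^2).$$

By (19), $\int\rho\,d\mu=\|m\|^2/(a^2k')+\int_{\lambda>0}(\rho c/G)\,d\mu$. For any vector $z$ of bounded norm, the last integral is at least

$$\frac{2\langle z,m\rangle}{\bar G}-\frac{\langle z,G(\mathbf S)z\rangle}{\bar G^2}.$$

To see this, complete the square with $G+\upsilon$ in place of $G$, use (ii), and let $\upsilon\to0$. Using (19) again,

$$R-\frac{\|x\|^2}{2k}\ge\Big\langle\Psi_k(y)-\frac{(m-z)^2}{2\bar G}\Big\rangle-\frac{\langle z,(G(\mathbf S)-\bar G)z\rangle}{2\bar G^2}-O(R^2).\tag{21}$$

Choose $z_i=m_i\min\{1,|y_i|/y_0\}$. Since $P_X$ is not Gaussian, $q_0>0$. Expansion at zero gives

$$\Psi_k(x,m)=\frac{m^2}{2\bar G}+\frac{k'}{2kq_0}\Big(x-\frac{km}{ak'}\Big)^2+O(|y|^3).$$

Off $\mathcal A$, we have $m_i^2-(m_i-z_i)^2\ge m_i^2|y_i|/y_0$. For small $y_0$, each such index therefore contributes at least $|y_i|^3$ to the first average in (21).

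Let $\mathcal E=\langle|y|^31_{\mathcal A^c}\rangle$, so that $\langle|z|^{3/2}1_{\mathcal A^c}\rangle\le C\mathcal E$. Sort the entries of $z$ outside $\mathcal A$ by decreasing magnitude. Let $z^{(0)}$ hold the first $Rn$ entries, and let $z^{(j)}$ hold those with ranks in $(2^{j-1}Rn,2^jRn]$. Then

$$\|z^{(0)}\|\le C\mathcal E^{1/2},\qquad\|z^{(j)}\|\le C\mathcal E^{2/3}(2^jR)^{-1/6}\quad(j\ge1).$$

Add the blocks to $m_{\mathcal A}$ one at a time. Since $|\mathcal A|\le CRn$, the support after block $j$ has size at most $C2^jRn$. By Lemma 2(c) and $\|z\|\le C\sqrt R$, the total change in the quadratic form is at most

$$CR\sqrt{\mathcal E\log(1/R)}+C\sqrt R\,\mathcal E^{2/3}\sum_{j:\,2^jR\le2}(2^jR)^{1/3}\sqrt{\log\frac3{2^jR}}.$$

The sum is bounded. By Young's inequality, the contribution of this change to (21) is at most $\mathcal E+O(R^{3/2})$. This proves (20). ∎

### C. Conclusion of the converses

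By Lemma 2(c), the quadratic form in (20) is $O(R^{3/2}\sqrt{\log(1/R)})$. Thus, whenever $k\ge\kappa$ and $k>q_+$,

$$\sigma^2-D(R)\le2kR+O\big(R^{3/2}\sqrt{\log(1/R)}\big).$$

This proves the converse in Theorem 2 and the finiteness assertion in Theorem 3.

Now assume the setting of Theorem 3 with a contact point that is unique up to sign. We may suppose that $\|x\|^2\ge2\kappa R$, since otherwise there is nothing to prove. Then (20) gives $\langle\Psi_\kappa(y)1_{\mathcal A}\rangle=o(R)$.

The function $\Psi_\kappa$ is lower semicontinuous. By (17) and $\omega>s$, it grows at least quadratically. It is therefore bounded below by a positive multiple of $|y|^2$ outside any neighborhood of $\{0,y^*,-y^*\}$. Hence the entries in $\mathcal A$ approach $\pm y^*$, apart from entries whose density and squared norm are $o(R)$. With $\epsilon=|\mathcal A|/n$, this gives

$$\|m_{\mathcal A}\|^2=\epsilon(\omega\beta)^2+o(R).$$

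Apply (20) with $k$ slightly above $\kappa$; the same $y_0$ can be used. Since $\Psi_\kappa\ge0$,

$$\frac\epsilon2\Big[(\kappa\alpha)^2\Big(\frac1\kappa-\frac1k\Big)+(\omega(\kappa)\beta)^2\Big(\frac1{\omega(\kappa)}-\frac1{\omega(k)}\Big)\Big]\le R\Big(1-\frac\kappa k\Big)+o(R).$$

Let $R\to0$ and then $k\downarrow\kappa$. By (15),

$$\epsilon\le(1+o(1))\frac{2R}{\kappa\|\phi\|_\mu^2}.$$

Insert this in (20) at $k=\kappa$. The sharp constant in Lemma 2(c) and the last identity in (19) give

$$\|x\|^2\le2\kappa R+(\mathcal K+o(1))R^{3/2}\sqrt{\log(1/R)}.\qquad∎$$

## Appendix D: Achievability in Theorems 2 and 3

### A. The basic code

Fix a continuous filter with $w\not\equiv0$. Put

$$\ell^*=\frac{e^w}{\mathbb Ee^w},\qquad\bar w=\mathbb E\ell^*w,\qquad I_*=\bar w-\log\mathbb Ee^w,\qquad k_0=\frac{\bar w}{\|\phi\|_\mu^2}.$$

For small $\epsilon$, let $L=\log(1/\epsilon)$. Define $\ell$ as $\ell^*$, but with $w$ clipped to $[-L^{2/3},L^{2/3}]$. Then $\ell$ is Lipschitz, $\mathbb E\ell=1$ and $\epsilon\ell<1/2$. Since $w$ is sub-Gaussian, clipping changes the expectations below by less than any power of $\epsilon$.

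Words are drawn from $Q_0=\mathrm{Bernoulli}(\epsilon)^n$, and the codewords are $k_0\phi(\mathbf S)\iota$ and zero. By (4) and Lemma 4, it suffices to find, with probability tending to one, a word with large

$$\mathrm{gain}(\iota)=2k_0\langle\iota,\mathbf w\rangle-k_0^2\|\phi(\mathbf S)\iota\|^2.$$

Let $\mathbf p=\epsilon\ell(\mathbf w)$, and fix a continuous $M$ with $\int M\,d\mu=0$. Let $\mathcal F$ be generated by $\xi$, $\Lambda$ and the products with $O$ and $O^T$ used to compute $\mathbf r$, $\mathbf w$ and $M(\mathbf S)\mathbf p$. Given $\mathcal F$, the matrix $O$ is known on a subspace $\mathcal U$ of dimension $o(n)$ containing $\mathbf w$, $\mathbf p$ and $M(\mathbf S)\mathbf p$. It is Haar distributed on $\mathcal U^\perp$.

Let $Q=\prod_i\mathrm{Bernoulli}(p_i)$ and $z=\iota-\mathbf p$. Put $\epsilon_2=\epsilon^2\mathbb E\ell^2$ and $\epsilon_1=\epsilon-\epsilon_2$. By the law of large numbers, there is an $\mathcal F$-measurable set of *typical* words, with $Q$-probability tending to one, on which as $n\to\infty$

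$$\|\mathrm{proj}_{\mathcal U}z\|\to0,\qquad\|z\|^2\to\epsilon_1,\qquad\frac1n\log\frac Q{Q_0}(\iota)\to R_0=\epsilon I_*+O(\epsilon^2).$$

Let $\hat z$ be the Euclidean unit vector along the projection of $z$ on $\mathcal U^\perp$. Since $\|\mathbf p\|=O(\epsilon)$, typical words satisfy

$$\mathrm{gain}(\iota)=2k_0\epsilon\bar w-k_0^2\epsilon\,\hat z^T\phi^2(\mathbf S)\hat z+O(\epsilon^{3/2}).\tag{22}$$

*Proof of Theorem 2 (achievability):* Given $\mathcal F$, the vector $O\hat z$ is uniform on a sphere of codimension $o(n)$. The quadratic form in (22) therefore tends to $\|\phi\|_\mu^2$ for $Q$-most words. Those words have $Q_0$-probability at least $e^{-nR_0-o(n)}$, so a random codebook of any rate above $R_0$ contains one with probability tending to one.

As $\epsilon\to0$, the ratio of gain to rate tends to

$$\frac{\bar w^2}{\|\phi\|_\mu^2I_*}\ge\frac{4\log\mathbb Ee^w}{\|\phi\|_\mu^2}.$$

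For small multiples of $\phi$, the right side tends to $2\int\phi^2q\,d\mu/\|\phi\|_\mu^2$. This approaches $2q_+$ when $\phi$ concentrates near $\lambda_+$. If $q_+<k<\kappa$, then (16) supplies a filter for which the right side exceeds $2k$. ∎

### B. The expurgated code

Take the filter of a contact point. By (16), $2\log\mathbb Ee^{tw}\le\kappa t^2\|\phi\|_\mu^2$ for all $t$, with equality at $t=1$. Hence

$$\bar w=\kappa\|\phi\|_\mu^2=2I_*,\qquad k_0=\kappa.$$

Fix $0<\varsigma<1$ and choose

$$M=A^2\Big(\frac1g-\frac1{\underline g}\Big),\qquad b=\frac{\sqrt{\varsigma\epsilon L}}{\|M\|_\mu}.$$

Write $\Omega(b)=\Omega[bM]$, $t=\Omega'(b)$ and $\Omega^*(t)=bt-\Omega(b)$. Let

$$t'=\partial_{b'}\Omega[bM+b'\phi^2]\big|_{b'=0}=\|\phi\|_\mu^2+2b\int M\phi^2d\mu+O(b^2).$$

Call a typical word *good* if $\hat z^TM(\mathbf S)\hat z$ and $\hat z^T\phi^2(\mathbf S)\hat z$ equal $t$ and $t'$, up to a tolerance that tends to zero slowly with $n$.

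*Lemma 6:* For small fixed $\epsilon$, with probability tending to one,

$$Q(\text{good})\ge e^{-n\Omega^*(t)-o(n)}.$$

*Proof:* Condition on $\mathcal F$ and on the determinant of the residual Haar matrix. The second conditioning does not change the joint law of the images of two vectors.

By Lemma 2(b), tilting by $\exp\{nb\,\hat z^TM(\mathbf S)\hat z\}$ makes the two quadratic forms concentrate at $(t,t')$. Each typical word is therefore good with probability $e^{-n\Omega^*(t)+o(n)}$.

Take two typical words with overlap $\varrho=\hat z^T\hat z'$. Apply Lemma 2(b) to the orthogonal vectors $\hat z\pm\hat z'$. For any small $b'>0$, both words are good with probability at most

$$\exp\big\{n\big[\Omega(b'(1+\varrho))+\Omega(b'(1-\varrho))-2b't\big]+o(n)\big\},$$

uniformly in $\varrho$. For $|\varrho|\le1/4$ take $b'=b$, and otherwise take $b'=b/(1+\varrho^2)$. The bracket then exceeds $-2\Omega^*(t)$ by at most

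$$3\epsilon L\varrho^2\quad(|\varrho|\le\tfrac14),\qquad\varsigma\epsilon L|\varrho|+O(b^3)\quad(|\varrho|\ge\tfrac14).\tag{23}$$

The second bound uses $2\varrho^2/(1+\varrho^2)\le|\varrho|$.

For typical words, $\langle\iota,\iota'\rangle=\epsilon_2+\epsilon_1\varrho$ in the limit. Under $Q\times Q$, the variable $n\langle\iota,\iota'\rangle$ is a sum of independent Bernoulli$(p_i^2)$ variables. By Bennett's inequality, an overlap of magnitude at least $|\varrho|$ has exponent at least

$$\epsilon_2\,\mathsf h(\epsilon_1|\varrho|/\epsilon_2),\qquad\mathsf h(x)=(1+x)\log(1+x)-x.$$

As $\epsilon\to0$, this is $(1+o(1))\epsilon L|\varrho|$ for $|\varrho|\ge1/4$. Since $\mathsf h(x)/x^2$ decreases, it is at least $(4+o(1))\epsilon L\varrho^2$ for $|\varrho|\le1/4$. For small $\epsilon$, it therefore dominates (23) at every overlap.

Summing over short intervals of $\varrho$ gives $\mathbb E\,Q(\text{good})^2\le e^{-2n\Omega^*(t)+o(n)}$. By the Paley–Zygmund inequality, the claimed bound holds on a set of residual matrices with probability $e^{-o(n)}$.

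By concentration on the special orthogonal group [23], a Frobenius neighborhood of this set with vanishing radius has probability tending to one. Such a perturbation changes both quadratic forms by a vanishing amount, uniformly over words. Enlarging the tolerance completes the proof. ∎

*Proof of Theorem 3 (achievability):* Draw words from $Q_0$ at a rate arbitrarily little above $R_0+\Omega^*(t)$. By Lemma 6, one of them is good with probability tending to one.

A good word has Rayleigh quotient

$$\frac{\langle\iota,M(\mathbf S)\iota\rangle}{\|\iota\|^2}\to t_1=\frac{\epsilon_1t+\epsilon^2\lim_n\langle\ell(\mathbf w),M(\mathbf S)\ell(\mathbf w)\rangle}{\epsilon}.$$

We evaluate the inner limit by Lemma 1(d). By (18), the projection coefficients of $\ell^*$ are

$$k_1=\frac{\kappa\alpha-\omega\beta/a}{q_0},\qquad k_2=\frac{\omega\beta}v,\qquad k_3=1.$$

Write $\phi=A/g+A_0$. Then

$$k_1+\phi_0=\frac Ag+\frac{\kappa A_0+A}{q_0},\qquad k_2+\frac{\phi_0}a-\beta=\frac A{ag}.$$

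The bracket in Lemma 1(d) is therefore $\kappa\phi^2+M$ plus a constant. As $\epsilon\to0$,

$$t_1=t+\epsilon\Big(\|M\|_\mu^2+\kappa\int M\phi^2d\mu\Big)+o(\epsilon).$$

Keep only words whose Rayleigh quotient is at least $t_1$, up to the vanishing tolerance. This rule depends on $\mathbf H$ but not on the measurements, and it keeps every good word.

By Lemma 2(b) for the unconditioned matrix and Markov's inequality, the fraction kept is at most $e^{-n\Omega^*(t_1)+o(n)}$ with probability tending to one. On the exceptional event, use only the zero codeword. Convexity gives $\Omega^*(t_1)\ge\Omega^*(t)+b(t_1-t)$. Together with (22), this yields

$$\begin{aligned}\text{rate}&\le\frac{\epsilon\kappa}2\|\phi\|_\mu^2-b\epsilon\Big(\|M\|_\mu^2+\kappa\int M\phi^2d\mu\Big)+o(b\epsilon),\\
\text{gain}&\ge\epsilon\kappa^2\|\phi\|_\mu^2-2b\epsilon\kappa^2\int M\phi^2d\mu-o(b\epsilon).\end{aligned}$$

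The terms containing $\int M\phi^2d\mu$ cancel in the difference, and

$$\text{gain}-2\kappa\cdot\text{rate}\ge(2\kappa+o(1))\sqrt\varsigma\,\|M\|_\mu\,\epsilon^{3/2}\sqrt L.$$

Given a small $R$, replace the error in the rate bound by $\upsilon b\epsilon$, where $\upsilon>0$ is fixed, and choose $\epsilon$ so that the bound equals $R$. Then $\epsilon\sim2R/(\kappa\|\phi\|_\mu^2)$. Some realization of the random words performs at least as well as the average. Let $R\to0$, then $\upsilon\to0$ and $\varsigma\uparrow1$. The resulting coefficient is $\mathcal K$. ∎
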